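# HOLDING BACK, KEEPING UP: NEAR-OPTIMAL LIFELONG THROUGHPUT AFTER A POLYLOGARITHMIC WARM-UP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One stalled robot can block a line of others and change every later decision. It therefore seems that a larger fleet, or a longer shift, must need more accurate estimates of its robots' reliabilities. We show that a small slack removes almost all of this dependence. In lifelong multi-agent path finding with cascading stalls, $O(\varepsilon^{-2}\log n)$ trials of each of $n$ robots let a learner essentially match the optimal informed planner of a fleet that is $1-\varepsilon$ times as reliable, on every map and at every horizon. When vacancies are spread among the robots, this determines the value of knowing the reliabilities over $T$ steps. After averaging over a single factor common to all reliabilities, the minimax regret is $\widetilde\Theta(T^{2/3})$ tasks per robot, with only logarithmic dependence on fleet size and none on diameter or mixing time. Without slack or averaging, a fully packed fleet can require $\Omega(n)$ observations of every robot. The upper bounds come from a governor that keeps one integer per robot and occasionally vetoes a move. Without knowing the true reliabilities, it makes every planner's infinite trajectory follow exactly the law of a chosen weaker fleet. This holds even for cycles, whose feedback does not reveal which robot failed.

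## 1 INTRODUCTION

Imagine two operators with identical warehouses. One is told the success probability of every actuator. The other sees only where the robots end up after each step. If both act as well as their information allows, how far behind does the second fall? One expects the loss per robot to grow with the fleet. There are $n$ estimation errors, they multiply along chains of following robots, and each affects the traffic for the rest of the shift.

Anonymous (2027) gives this concern substance. That paper derives the law of position feedback and characterizes which one-step task values it identifies. It then shows that one-step values are a poor guide: giving exact reliabilities to a fixed planning rule raises throughput in a room and lowers it in a warehouse. It leaves open what the information is worth to an *optimal* planner, and how an estimate can support a guarantee beyond the next step.

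The usual approach bounds the effect of model error on future reward. Simulation lemmas do this at the cost of an accuracy that is polynomially small in $n$ and $T$. Planning with cautious estimates does not by itself avoid the problem, because the effect of an extra success on a fixed planner's future reward can have either sign. Our approach is to take a slightly low estimate and then **make it true**. Vetoes, which the planner cannot distinguish from faults, bring the real fleet down to the estimated model. The difficulty is to veto at exactly the right rate when that rate is unknown and stalls cannot be attributed to individual robots.

We make three contributions. **An interface:** a token governor makes a fleet with unknown reliabilities $q$ behave exactly like a fleet with prescribed reliabilities $p<q$, for every planner and for all time (Theorem 1). **A lifelong guarantee:** logarithmically many trials per robot suffice to compete with the optimal planner of a slightly weaker fleet, and the fleet can perform these trials in place (Theorem 2). **The value of the information:** against the optimal planner of the *same* fleet, regret is $\widetilde\Theta(nT^{2/3})$ after averaging over one scalar (Theorems 3 and 4). On packed maps, dropping both slack and averaging raises the required number of observations exponentially (Theorem 5).

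## 2 A LEARNING FLEET AND ITS INFORMED RIVAL

**Motion.** We use the execution model of Anonymous (2027), on an arbitrary finite graph whose vertices we call cells. The $n$ robots start in distinct cells. A *legal proposal* assigns each robot its own cell or a neighboring one, with distinct targets and no exchange of two robots. At each step robot $i$ draws a success bit with mean $q_i$, independently across robots and steps. A proposed mover stays if its bit is zero or if the occupant of its target stays. All other proposed moves take place. We call this a *$q$-fleet*.

The proposed movers form disjoint cycles and paths that end at vacancies. A cycle moves only if all its members succeed. A path moves from its vacant end up to its first failure (Anonymous, 2027, Proposition 5). An *outcome* is thus a pair $(M,\mathcal B)$. The set $M$ contains the robots that moved. The family $\mathcal B$ contains the *stall sets*: each cycle that did not move, and the first nonmover of each incompletely executed path, as a singleton. All these sets are disjoint and can be read from positions. Writing $q^D=\prod_{i\in D}q_i$,

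$$\Pr\nolimits_q(M,\mathcal B)=q^M\prod_{B\in\mathcal B}(1-q^B). \tag{1}$$

**Tasks.** Each robot has a stream of goal cells. The streams have an arbitrary known joint law and are independent of the actuator bits. A robot that ends a step at its current goal completes one task, and its next goal is revealed. Independent random goals and fixed goal lists are special cases.

**The benchmark.** A *planner* is a randomized rule that maps past proposals, positions and revealed goals to a legal proposal. Let $J_T(A;q)$ be the expected number of tasks that planner $A$ completes in $T$ steps with a $q$-fleet. Define

$$\mathrm{OPT}_T(q)=\max_A J_T(A;q),\qquad \mathrm{Reg}_T(A;q)=\mathrm{OPT}_T(q)-J_T(A;q).$$

The maximizer may depend on $q$. A *learner* is a planner that does not. It knows only a lower bound $a>0$ on the reliabilities. Vector inequalities are coordinatewise, and logarithms are natural unless a base is shown.

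Table 1: **Three comparisons with the informed optimum.** We treat $a$ and the averaging width as constants. The first and last rows allow a loss of a small constant times $nT$. The middle row assumes the vacancy spacing of Section 4, with $b$ polylogarithmic.

| Rival | Sufficient | Necessary |
|---|---|---|
| Optimal for $(1-\varepsilon)q$, every $q$ | $O(\varepsilon^{-2}\log n)$ trials per robot | not addressed |
| Optimal for $q$, common scale averaged | regret $\widetilde O(nT^{2/3})$ | regret $\Omega(nT^{2/3})$ |
| Optimal for $q$, every $q$ and every start | $\widetilde O(n^2)$ trials per robot | $\Omega(n)$ observations per robot |

## 3 MAKING AN ESTIMATE TRUE

### 3.1 Moves spend tokens; stalls refill them

Let $\mathrm{Geom}(z)$ be the law with mass $(1-z)z^k$ at $k=0,1,\dots$. Fix a target vector $p\in[0,1)^n$. The *$p$-governor* sits between the planner and the robots and holds a counter $X_i\ge0$ for each robot. Each step has three parts.

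1. The planner submits a legal proposal.
2. The governor treats each mover with $X_i=0$ as failed and cancels the moves that depend on it. It sends the remaining proposal, which is legal, to the robots.
3. From the new positions it reads the outcome $(M,\mathcal B)$ *of the planner's proposal*. It draws independent $U_B\sim\mathrm{Geom}(p^B)$ and sets

$$X\leftarrow X-\mathbf 1_M+\sum_{B\in\mathcal B}U_B\mathbf 1_B. \tag{2}$$

A robot that moves spends one token. All members of a stall set receive the same refill, whether the stall came from a fault or a veto. The planner sees neither counters nor vetoes. A step takes $O(n)$ operations and never uses $q$.

**Theorem 1 (Exact emulation).** *Let $0<p_i<q_i\le1$ for all $i$. Draw the initial counters from*

$$\mu=\bigotimes_{i=1}^n\mathrm{Geom}(p_i/q_i),$$

*independently of the goals, the planner's randomness and all later draws. Then, for every planner, the infinite sequence of proposals, positions and goals of the governed $q$-fleet has the same law as that of an ungoverned $p$-fleet.*

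**The mechanism.** Under $\mu$, robot $i$ has a token with probability $p_i/q_i$, so the first step is correct. However, its outcome carries information about the counters. A stalled cycle even makes its members' counters dependent. For geometric counters, conditioning on the success of a set $D$ shifts their law by $\mathbf 1_D$. Conditioning on the stall of $B$ therefore applies, up to normalization, the operator $I-p^BS_B$, where $S_B$ is the shift by $\mathbf 1_B$. The inverse of this operator is a geometric series whose coefficients are positive and do not involve $q$. Update (2) carries out that inverse. After every history the counters again have law $\mu$. Appendix A has the proof.

Even empty counters suffice for long-run statements.

**Corollary 1 (No identification is needed in the long run).** *Let $0<p_i<q_i$ for all $i$, and start from $X=0$. Every event $E$ concerning the infinite trajectory satisfies*

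$$\Pr\nolimits_{\rm governed}(E)\le \Pr\nolimits_p(E)\prod_{i}(1-p_i/q_i)^{-1}.$$

*In particular, any throughput that a planner attains almost surely with a $p$-fleet is attained almost surely with the governed $q$-fleet.*

This applies to maps with no vacancy, where individual reliabilities may be unidentifiable.

### 3.2 A few trials fill the counters

For finite-time guarantees we must choose $p$ close to $q$ and sample from $\mu$, which depends on $q$. A *trial* of robot $i$ is an observation of one fresh actuator bit. For $\varepsilon,\delta\in(0,1]$, put

$$m=\left\lceil \frac{64\log(5n/\delta)}{a\varepsilon^2}\right\rceil. \tag{3}$$

Take $2m$ trials of each robot $i$. Let $\widehat q_i$ be the mean of the first $m$, and set $p_i=(1-\varepsilon/2)\widehat q_i$. The other $m$ drive a walk. With independent $U_0,U_1,\ldots\sim\mathrm{Geom}(p_i)$, set $Z_0=U_0$ and

$$Z_k=\begin{cases}Z_{k-1}-1,&\text{if trial }m+k\text{ succeeds},\\ Z_{k-1}+U_k,&\text{otherwise},\end{cases}\qquad X_i=\max_{0\le k\le m}Z_k. \tag{4}$$

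**Proposition 1 (Calibration).** *Let $q\in[a,1]^n$. Call $p$ good if $(1-\varepsilon)q\le p\le(1-\varepsilon/4)q$. Let $\widetilde X_i$ be the supremum of walk (4) when it is continued forever. Conditional on any good $p$, the vector $\widetilde X$ has law $\mu$. With probability at least $1-3\delta/5$, $p$ is good and $X=\widetilde X$.*

The walk drifts downward, so it reaches its maximum early (Appendix B). The resulting failure probability is paid once and does not accumulate during operation.

## 4 PLACING THE GOVERNOR UNDER A PLANNER

**Collect trials in place.** Call a start *$b$-spaced* if its occupied cells are covered by vertex-disjoint trees in the map, each consisting of an empty root and at most $b$ occupied cells. In each tree the vacancy tours the robots. Each robot in turn shuttles into the vacancy and back, and every such attempt is a trial. All trees work in parallel, and the tour restores the start.

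On a connected map, every start with a vacancy is $n$-spaced. If degrees are bounded and the density is bounded away from one, a uniformly random start has $b=O(\log(n/\delta))$ with probability at least $1-\delta$ (Appendix C.1).

**Plan for the estimate.** The learner calibrates, selects an optimal planner for a $p$-fleet, and runs it through the $p$-governor.

**Theorem 2 (A small slack replaces exact knowledge).** *Fix any map, start, goal law and horizon $T$, and let $m$ be as in (3). The following hold for every $q\in[a,1]^n$.*

*(a) Given $2m$ trials per robot, the learner $A$ satisfies*

$$J_T(A;q)\ge \mathrm{OPT}_T((1-\varepsilon)q)-\delta nT.$$

*(b) From a $b$-spaced start, with position feedback alone and a warm-up of $W=3bm$ steps, it satisfies*

$$J_{W+T}(A;q)\ge \mathrm{OPT}_T((1-\varepsilon)q)-\delta nT.$$

Neither $m$ nor $W$ depends on $T$. For the random starts above, and fixed $a,\varepsilon,\delta$, the warm-up lasts $O(\log^2n)$ steps. Choosing $\delta=1/(nT)$ reduces the error term to one task.

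**Any planner can be substituted.** The proof in Appendix C couples the real run to a run of the $p$-fleet, and the two coincide forever with probability at least $1-\delta$. This is true for any planner chosen as a function of $p$. Thus an $\alpha$-approximate planner for known reliabilities gives the same bounds with $\alpha\,\mathrm{OPT}$.

The coupling also gives a way to screen for the reversal observed by Anonymous (2027). Simulating the individual-input and mean-input rules at $p$ predicts how each will behave on the governed fleet, including all effects on later traffic. The worse rule can be discarded before deployment. This compares governed runs only. It does not claim that a heuristic performs equally well at $p$ and at $q$.

## 5 WHAT EXACT RELIABILITIES ARE WORTH

### 5.1 The slack is cheap at almost every scale

We now give the rival the same fleet as the learner. An adversary chooses the map, a $b$-spaced start, the goal law and a reliability profile $r$. The true vector is $q=sr$, where the single scalar $s$ is uniform on $[1-\sigma,1]$. One may think of $s$ as the condition of the floor. The learner knows neither $r$ nor $s$.

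**Theorem 3 (Regret).** *Fix a map, a $b$-spaced start, a goal law, $T\ge2$ and $\sigma\in(0,1/2]$. Put $\Lambda=(b/a)\log(5nT)$.*

*(a) There is a learner $A$ such that, for every $r\in[2a,1]^n$,*

$$\mathbb E_s\,\mathrm{Reg}_T(A;sr)\le 200\,nT\left(\frac{\Lambda}{\sigma^2T}\right)^{1/3}.$$

*(b) For each $\eta\in(0,1)$ there are a learner $A$ and $W=O\big(b\log^3(5nT)/(a\sigma^2\eta^4)\big)$ such that, for every $r\in[2a,1]^n$, with probability at least $1-\eta$ over $s$,*

$$J_{W+T}(A;sr)\ge(1-\eta)\,\mathrm{OPT}_T(sr)-2.$$

*(c) There is a learner $A$ such that $\mathrm{Reg}_T(A;q)\le200\,nT(n^2\Lambda/T)^{1/3}$ for every $q\in[a,1]^n$.*

Part (b) remains informative when tasks are long and $\mathrm{OPT}_T$ is far below $nT$. Part (c) uses no averaging and pays a polynomial factor in $n$.

**The mechanism.** The function $s\mapsto\mathrm{OPT}_T(sr)$ is bounded and nondecreasing. It may rise very steeply in places, but only on a short total length. For most $s$, the slack in Theorem 2 therefore costs little. Theorem 2 is what reduces $n$ separate estimation errors to a displacement along this one line. Part (c) uses a retry argument instead. Appendix D proves all three parts.

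### 5.2 An aisle forces the same rate

Two robots wait at the mouth of a long single-file aisle. The more reliable one should enter first. Testing them delays both, while a wrong order wastes the faster robot's advantage until the slower one backs out.

**Theorem 4 (Matching lower bound).** *For every even $n$ and $T\ge64$, there are a four-neighbor grid map, a $2$-spaced start and fixed goal lists with the following property. For every learner $A$ and $\sigma\in[0,1/2]$, some $r\in[1/2,1]^n$ satisfies*

$$\mathbb E_s\,\mathrm{Reg}_T(A;sr)\ge\frac n2\left(\frac{T^{2/3}}{48}-16\sqrt T\right).$$

*This holds even if the learner knows $s$ and sees all past actuator bits.*

The proof is in Appendix E.1. For constant $a\le1/4$, constant $\sigma$ and polylogarithmic $b\ge2$, Theorems 3(a) and 4 determine the minimax regret over maps, up to logarithms, in both $n$ and $T$. They also show that censored feedback costs at most logarithmic factors in this regime.

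## 6 WHY THE SLACK CANNOT SIMPLY BE REMOVED

Theorem 2(a) might seem to reflect a continuity of $\mathrm{OPT}$ that is uniform in fleet size. There is no such continuity. Consider a full ring with a full triangle attached to each cell. Each triangle starts with one perfect robot and two that fail very rarely. Tasks are completed only when the whole ring turns, so the planner must select the perfect robot almost everywhere.

**Theorem 5 (Linear learning time without slack).** *For integers $N\ge3$ and $K\ge1$, there are a fully occupied map with $n=3N$ robots, fixed goal lists, and a distribution on $q\in[3/4,1]^n$ with the following properties. Every $q$ in the support has*

$$\mathrm{OPT}_T(q)\ge N(T-\log_2N-3).$$

*A learner that receives $m'$ trials per robot and sees all past actuator bits, where $m'+T\le K$, completes at most $2NTe^{-N/(48K)}$ tasks in expectation.*

For $T\gg\log n$ and $K=o(n)$, the learner achieves a vanishing fraction of the optimum (Appendix E.2). A constant slack thus lowers the number of observations needed per robot from at least linear to logarithmic.

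## 7 RELATED WORK

**Fleets with unreliable motion.** Ma et al. (2017) plan with known delay probabilities, and FICO replans in closed loop under stochastic delays (Li et al., 2025). Kita et al. (2023) update travel-time parameters online. The closest work is Anonymous (2027), from which we take the model, the feedback law (1) and the question. Its guarantees concern estimation and immediate values. We know of no earlier regret bound against the optimal lifelong planner in this model.

**Learning to control large systems.** Simulation lemmas and regret bounds for tabular or factored decision processes depend polynomially on the number of states or factors, and on a horizon or diameter (Kearns & Singh, 2002; Jaksch et al., 2010; Osband & Van Roy, 2014). Horizon-free tabular bounds retain the number of states (Li et al., 2021), which here is exponential in $n$. Agarwal et al. (2023) exploit monotonicity in repeatedly solved stochastic problems. In auction design, one can plan for a dominated estimate because the optimal auction keeps its revenue on a dominating distribution (Devanur et al., 2016; Guo et al., 2019). The governor supplies the analogous property for every fleet planner. Comparison with a weakened rival is resource augmentation (Kalyanasundaram & Pruhs, 2000). Passing from there to most resource levels follows the idea of loose competitiveness (Young, 2002).

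**Exact output laws.** By Burke's theorem, a stationary memoryless queue has an output law that does not depend on its service rate (Burke, 1956; Hsu & Burke, 1976; see also Martin, 2009). This already yields exact emulation for a lone robot and inspired our construction. Miyazawa & Taylor (1997) obtain geometric product forms in fixed batch-service networks by adding suitable extra arrivals. Theorem 1 handles joint service of sets chosen from the entire observed history, with refills that do not use the service rates. Representing a stationary queue as the maximum of a walk goes back to Lindley (1952). Sampling a law that depends on an unknown coin is the subject of Bernoulli factories (Keane & O'Brien, 1994). Making hardware follow a nominal model is the aim of model-reference control. Yamamori et al. (2026) apply it to robot joints and evaluate tracking error experimentally.

## 8 CONCLUSION AND LIMITATIONS

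A fleet can compete with the informed lifelong optimum without ever bounding how estimation errors spread through future traffic. It needs one slightly low estimate per robot and a governor that makes the estimates correct. Learning then reduces to planning with known reliabilities, at a cost per robot that grows only polylogarithmically with the fleet.

Planning with known reliabilities remains a separate computational problem. Our constants are too large to give a useful bound for a 3,000-step run, and we report no experiments. Exactness requires independent, stationary failures. The map in Theorem 4 grows with $T$, so better rates may be possible on a fixed map with recurrent tasks. Theorem 5 uses a map without vacancies, and we do not know whether the averaging in Theorem 3(a) is necessary for spaced starts. The gap between $n$ and $n^2$ in Table 1 is also open.

## A THE GOVERNOR IS EXACT

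**Lemma 1 (One step).** *Let $X\sim\mu$, fix a legal proposal, and let $X'$ be the updated counter vector. For every outcome $(M,\mathcal B)$ and every $y$,*

$$\Pr\big((M,\mathcal B),\,X'=y\big)=p^M\prod_{B\in\mathcal B}(1-p^B)\cdot\mu(y).$$

*Proof.* Given $X=x$, a mover fails directly if it is vetoed or its actuator fails. The motion is therefore that of the planner's proposal under independent bits with means $\theta_i(x)=q_i\mathbf 1\{x_i\ge1\}$. By (1),

$$\nu(x):=\Pr\big((M,\mathcal B),\,X=x\big)=\mu(x)\,\theta(x)^M\prod_{B\in\mathcal B}\big(1-\theta(x)^B\big).$$

Extend $\mu$ by zero to $\mathbb Z^n$, and define $(S_Df)(x)=f(x-\mathbf 1_D)$. For every set $D$ and every $x\in\mathbb Z^n$,

$$\mu(x)\,\theta(x)^D=p^D\,(S_D\mu)(x). \tag{5}$$

Indeed, both sides vanish unless $x\ge\mathbf 1_D$. In that case $\theta(x)^D=q^D$ and $\mu(x)=(p^D/q^D)\,\mu(x-\mathbf 1_D)$.

Expand the product in $\nu$ over subfamilies of $\mathcal B$. Since $M$ and the stall sets are disjoint, each term is $\pm\mu\,\theta^D$, where $D$ is the union of $M$ and the subfamily. Applying (5) to each term and factoring again gives

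$$\nu=p^MS_M\prod_{B\in\mathcal B}(I-p^BS_B)\,\mu.$$

Given the outcome, update (2) adds a vector that is independent of $X$. It maps the measure $\nu$ to

$$S_M^{-1}\prod_{B\in\mathcal B}\Big[(1-p^B)\sum_{k\ge0}(p^BS_B)^k\Big]\,\nu.$$

The shifts are commuting isometries of $\ell^1(\mathbb Z^n)$, and $p^B<1$. Each series therefore converges to the inverse of $I-p^BS_B$. All operators cancel, which leaves the claimed multiple of $\mu$. □

*Proof of Theorem 1.* Condition on the complete goal streams and the planner's random seed. Each proposal is now a function of the earlier outcomes. We claim that, given those outcomes, the current counters have law $\mu$. This holds initially. If it holds before a step, Lemma 1 shows that the next outcome has law (1) with parameter $p$, and that given this outcome the new counters have law $\mu$. By induction, every finite sequence of outcomes has the same law as in a $p$-fleet. These laws determine the law of the infinite trajectory. □

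*Proof of Corollary 1.* By Theorem 1,

$$\Pr\nolimits_p(E)=\sum_x\mu(x)\Pr\nolimits_{\rm governed}(E\mid X=x\text{ initially}).$$

Keep only the term $x=0$, for which $\mu(0)=\prod_i(1-p_i/q_i)$. For the last statement, apply the inequality to the event that the throughput is not attained. □

## B SAMPLING THE INITIAL COUNTERS

**Lemma 2 (Maximum of the walk).** *For scalars $0<p<q\le1$, let $Z$ be walk (4), continued forever. Then $\sup_kZ_k\sim\mathrm{Geom}(p/q)$, and*

$$\Pr\Big(\sup_kZ_k\ne\max_{k\le m}Z_k\Big)\le e^{-m(\sqrt q-\sqrt p)^2}.$$

*Proof.* The increments are independent and identically distributed. For $0<z<1/p$ their generating function is

$$\varphi(z)=\frac qz+\frac{(1-q)(1-p)}{1-pz}.$$

At $z=\sqrt{q/p}>1$, the identity $(1-\sqrt{pq})^2-(1-p)(1-q)=(\sqrt q-\sqrt p)^2$ gives

$$\varphi(z)=1-\frac{(\sqrt q-\sqrt p)^2}{1-\sqrt{pq}}\le e^{-(\sqrt q-\sqrt p)^2}.$$

So $z^{Z_k-Z_0}$ is a nonnegative supermartingale with mean $\varphi(z)^k$. These means are summable, and hence $Z_k\to-\infty$ almost surely. The maximal inequality gives

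$$\Pr(Z_k\ge Z_0\text{ for some }k\ge m)\le\varphi(z)^m.$$

Outside this event the supremum is attained by time $m$. This proves the inequality.

If $q=1$, the supremum is $Z_0\sim\mathrm{Geom}(p)$, as claimed. Otherwise put $\lambda=q/p<1/p$. Then $\varphi(\lambda)=1$, so $\lambda^{Z_k}$ is a martingale with mean $c=\mathbb E\lambda^{U_0}<\infty$. For an integer $x\ge1$, let $\tau$ be the first $k\ge0$ with $Z_k\ge x$. The initial value and the upward jumps are $\mathrm{Geom}(p)$ variables. By memorylessness, the overshoot $Z_\tau-x$ has law $\mathrm{Geom}(p)$ given any finite value of $\tau$. Optional stopping at $\min(\tau,k)$ yields

$$c=\lambda^xc\,\Pr(\tau\le k)+\mathbb E\big[\lambda^{Z_k};\,\tau>k\big].$$

The last integrand is at most $\lambda^x$ and tends to zero almost surely. Hence $\Pr(\tau<\infty)=(p/q)^x$. □

*Proof of Proposition 1.* The multiplicative Chernoff bound gives

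$$\Pr(|\widehat q_i-q_i|>\varepsilon q_i/4)\le2e^{-ma\varepsilon^2/48}.$$

If none of these events occurs, then $p$ is good, because $(1-\varepsilon/2)(1-\varepsilon/4)\ge1-\varepsilon$ and $(1-\varepsilon/2)(1+\varepsilon/4)\le1-\varepsilon/4$.

Condition on a good $p$. The walks use fresh trials and are independent across robots, so Lemma 2 gives $\widetilde X\sim\mu$. Moreover,

$$(\sqrt{q_i}-\sqrt{p_i})^2\ge q_i\big(1-\sqrt{1-\varepsilon/4}\big)^2\ge a\varepsilon^2/64.$$

A union bound shows that the total failure probability is at most $3ne^{-ma\varepsilon^2/64}\le3\delta/5$. □

## C WARM-UP AND THE LIFELONG GUARANTEE

### C.1 Spaced starts

Suppose the cells are partitioned into connected parts of size at most $b$, each containing a vacancy. A breadth-first forest grown from the vacancies within each part shows that the start is $b$-spaced.

Let the map be connected, with cell set $V$ and maximum degree $d\ge2$, and let $k\le|V|$. Root a spanning tree at a leaf. Repeatedly remove a minimal descendant subtree with at least $k$ cells. Such a subtree has at most $1+(d-1)(k-1)$ cells. Join the final remainder, which has fewer than $k$ cells, to the last subtree removed. This gives connected parts with sizes between $k$ and $dk$.

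If $n\le\rho|V|$ robots are placed uniformly, with $\rho<1$, a given part is full with probability at most $(n/|V|)\rho^{k-1}$. Some part is therefore full with probability at most $n\rho^{k-1}$. Taking $k=1+\lceil\log(n/\delta)/\log(1/\rho)\rceil$ gives $b\le dk$ with probability at least $1-\delta$. If this $k$ exceeds $|V|$, use the whole map as one part.

### C.2 Extra motion cannot lose tasks

A robot may complete tasks during the warm-up. We hide these completions from the planner by keeping a *shadow count* for each robot. The count starts at zero and is updated only at designated steps. It advances from $k$ to $k+1$ when the robot ends a designated step at the $(k+1)$st goal of its stream.

**Lemma 3.** *The real task count is always at least the shadow count. In particular, the current shadow goal has already been revealed.*

*Proof.* If the counts are equal before a step, they refer to the same goal, so the real count advances whenever the shadow count does. If the real count is larger, the shadow count gains at most one and cannot pass it. □

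### C.3 Proof of Theorem 2

**The tour.** In each tree, call the following procedure at the root.

```
Visit(v):    # v is empty; its proper descendants hold their original robots
  for each child w of v, holding robot i:
    make 2m attempts to move i to whichever of v, w is empty
    if i is on w, retry until it moves to v
    Visit(w)
    retry until i moves back to w
```

By induction, each call restores the arrangement it found. Every attempt targets an empty cell and so reveals one actuator bit. The trees are disjoint, so making one attempt per tree per step is legal.

Represent robot $i$'s successive warm-up bits by an infinite independent Bernoulli$(q_i)$ sequence. The bits used after step $W$ are independent of these sequences. After its first $2m$ attempts, a robot needs at most two further successes. It therefore makes at most $3m$ attempts, unless entries $2m+1,\dots,3m$ of its sequence contain fewer than two successes. That event has probability at most

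$$2(1-a)^{\lfloor m/2\rfloor}\le2e^{-ma\varepsilon^2/64}\le\frac{2\delta}{5n}.$$

Thus all tours finish within $W=3bm$ steps, except with probability at most $2\delta/5$. Trees that finish early wait. If some tour is unfinished at step $W$, the learner waits forever.

**The run.** The learner computes $p$ and $X$ from the first $2m$ trials of each robot. It then runs a planner that attains $\mathrm{OPT}_T(p)$ through the $p$-governor. This planner is shown only its own proposals, the positions from step $W$ onward, and the shadow goals. All steps after $W$ are designated.

Define an ideal run on the same probability space. It begins at the start configuration whether or not the tours finish, and it uses the counters $\widetilde X$ of Proposition 1. It shares the real run's goals and all later randomness. Let $Y\in[0,nT]$ be its shadow task count after $T$ steps, with $Y=0$ if $p$ is not good.

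The pair $(p,\widetilde X)$ is independent of the goals and of the later randomness. For every good $p$, Proposition 1 and Theorem 1 therefore give

$$\mathbb E[Y\mid p]=\mathrm{OPT}_T(p)\ge\mathrm{OPT}_T((1-\varepsilon)q).$$

The inequality is the monotonicity proved in Lemma 4 below.

Let $F$ be the event that $p$ is good but either $X\ne\widetilde X$ or some tour is unfinished. Then $\Pr(p\text{ not good})+\Pr(F)\le\delta$. When $p$ is good and $F$ does not occur, the two runs coincide. By Lemma 3,

$$J_{W+T}(A;q)\ge\mathbb EY-nT\Pr(F)\ge\mathrm{OPT}_T((1-\varepsilon)q)-nT\big[\Pr(p\text{ not good})+\Pr(F)\big].$$

This proves (b). The same argument without the tour proves (a). □

## D FROM SLACK TO REGRET

**Lemma 4 (Comparing two known fleets).** *If $p\le q$, then $\mathrm{OPT}_T(p)\le\mathrm{OPT}_T(q)$. If also every $p_i$ is positive, then*

$$\mathrm{OPT}_T(q)-\mathrm{OPT}_T(p)\le nT\Big(\prod_i\frac{q_i}{p_i}-1\Big).$$

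*Proof.* Both vectors may be used in constructing planners here. A $q$-fleet imitates a $p$-fleet by independently vetoing robot $i$ with probability $1-p_i/q_i$, with no veto needed if $q_i=0$. This proves monotonicity.

Conversely, a $p$-fleet can imitate one step of a $q$-fleet by retrying. Execute the proposal. When a component stalls with stall set $B$, declare the stall *void* with probability

$$\frac{1-p^B/q^B}{1-p^B}\in[0,1].$$

After a void stall, propose the unmoved part of that component again at the next physical step. This part is still a cycle or a path ending at a vacancy. A component is finished once it has moved completely or has had a stall that is not void. Its robots then wait. The imitated step ends when all components are finished.

Let $B$ be a cycle, or a single path robot for which all robots nearer the vacancy have succeeded. Each attempt of $B$ succeeds with probability $p^B$ and is void with probability $1-p^B/q^B$. So $B$ eventually succeeds with probability $q^B$, and its expected number of void attempts is $q^B/p^B-1$. Different sets use independent draws. The final outcome therefore has law (1) with parameter $q$.

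Since the sets $B$ are disjoint, the expected number of void stalls in an imitated step is at most

$$\sum_B\big(q^B/p^B-1\big)\le\prod_i(q_i/p_i)-1.$$

Each void stall adds at most one physical step.

Imitate an optimal $q$-planner for $T$ steps, updating shadow counts at the end of each imitated step. If there are $Q$ void stalls in total, at least $T-Q$ imitated steps finish within $T$ physical steps. By Lemma 3, the real count at time $T$ falls short of the final shadow count by at most $nQ$. Take expectations. □

*Proof of Theorem 3.* Use Theorem 2(b) with $\delta=1/T$ and planning horizon $T-W$. Here $W\le195\Lambda/\varepsilon^2$. At most $n$ tasks are completed per step, so $\mathrm{OPT}_{T-W}\ge\mathrm{OPT}_T-nW$. Hence

$$\mathrm{Reg}_T(A;q)\le\frac{196\,n\Lambda}{\varepsilon^2}+\mathrm{OPT}_T(q)-\mathrm{OPT}_T((1-\varepsilon)q). \tag{6}$$

If $W\ge T$, this inequality holds for any learner.

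Let $h:[0,1]\to[0,H]$ be nondecreasing, and extend it by $h(0)$ to negative arguments. Since $(1-\varepsilon)s\ge s-\varepsilon$,

$$\mathbb E_s\big[h(s)-h((1-\varepsilon)s)\big]\le\frac1\sigma\left(\int_{1-\varepsilon}^1h-\int_{1-\sigma-\varepsilon}^{1-\sigma}h\right)\le\frac{\varepsilon H}\sigma. \tag{7}$$

By Lemma 4, $f(s)=\mathrm{OPT}_T(sr)$ is nondecreasing, with values in $[0,nT]$. Also $sr\in[a,1]^n$ for $s\ge1/2$.

(a) Choose $\varepsilon=(\sigma\Lambda/T)^{1/3}$, so that $\Lambda/\varepsilon^2=\varepsilon T/\sigma$. If $\varepsilon>1$, the claimed bound exceeds $nT$ and is trivial. Otherwise (6) and (7) bound the expected regret by

$$197\,nT\varepsilon/\sigma=197\,nT\big(\Lambda/(\sigma^2T)\big)^{1/3}.$$

(b) Choose $\varepsilon=\sigma\eta^2/\log(1+nT)$ and apply (7) to $h=\log(1+f)$. The nonnegative difference $h(s)-h((1-\varepsilon)s)$ has mean at most $\eta^2$. By Markov's inequality, it is at most $\eta$ with probability at least $1-\eta$. In that case

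$$f((1-\varepsilon)s)\ge e^{-\eta}(1+f(s))-1\ge(1-\eta)f(s)-1.$$

Theorem 2(b), with horizon $T$ and $\delta=1/(nT)$, loses at most one more task. Equation (3) gives the stated $W$.

(c) Choose $\varepsilon=(\Lambda/(nT))^{1/3}$, so that $\Lambda/\varepsilon^2=nT\varepsilon$. If $n\varepsilon>1/2$, the claim is trivial. Otherwise $(1-\varepsilon)^{-n}-1\le2n\varepsilon$. Lemma 4 and (6) then bound the regret by

$$198\,n^2T\varepsilon=198\,nT(n^2\Lambda/T)^{1/3}.\qquad\square$$

Applying Lemma 4 in the same way to Theorem 2(a), with $\varepsilon$ a small constant divided by $n$, gives the $\widetilde O(n^2)$ entry of Table 1.

## E THE TWO LOWER BOUNDS

### E.1 The aisle: proof of Theorem 4

**Construction.** Use $n/2$ separate copies of a T-shaped map. Each has an aisle $c_1,\dots,c_T$ and two starting cells adjacent to $c_1$. The start is $2$-spaced, with root $c_1$. Both robots' goal lists begin $c_1,\dots,c_T$. Give $c_k$ depth $k$ and the starting cells depth zero. A robot's task count at time $T$ is the greatest depth it has reached.

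Put $\Delta=T^{-1/3}/8$ and $\tau=\lfloor T^{2/3}\rfloor\le T/4$. Independently in each copy, assign the profile values $1/2+\Delta$ and $1/2$ to the two robots in uniformly random order. Fix $s\in[1/2,1]$. The fast and slow reliabilities are $\alpha=s(1/2+\Delta)$ and $\beta=s/2$. They satisfy

$$\beta\ge1/4,\qquad 1-\alpha\ge3/8,\qquad \Delta/2\le\alpha-\beta\le\Delta.$$

Consider one copy. Let $N_{\rm f}(t)$ and $N_{\rm s}(t)$ count the two robots' successful bits in the first $t$ steps, whether or not the bits are used. Let $\zeta$ be the largest absolute deviation of either count from its mean over $t\le T$. Doob's $L^2$ inequality gives $\mathbb E\zeta\le2\sqrt T$.

**The informed planner.** Always advance the fast robot. Advance the slow robot whenever the fast one is at least two cells deeper. The fast robot's depth at time $t$ is then $N_{\rm f}(t)$. Let $t_0\le T$ be the last time at which the depth gap is at most one. The slow robot's final depth is at least

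$$N_{\rm f}(t_0)+N_{\rm s}(T)-N_{\rm s}(t_0)-2\ge\beta T-3\zeta-2.$$

This planner completes at least $(\alpha+\beta)T-4\mathbb E\zeta-2\ge(\alpha+\beta)T-10\sqrt T$ tasks in expectation.

**The learner often picks the wrong leader.** The leader is the deeper robot at time $\tau$, with ties broken by index. Let $E$ be the event that the leader is the slow robot. Under the two assignments, the laws of this copy's bits in the first $\tau$ steps have Kullback–Leibler divergence

$$\tau(\alpha-\beta)\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\le\frac{\tau(\alpha-\beta)^2}{\beta(1-\alpha)}\le\frac16.$$

The other copies' bits and the learner's randomness are independent of this assignment. By Pinsker's inequality, the laws of the leader's index under the two assignments are within total variation $1/3$. Hence $\Pr(E)\ge1/3$.

**A wrong leader is costly.** The task counts always satisfy $Y_{\rm f}\le\alpha T+\zeta$ and $Y_{\rm s}\le\beta T+\zeta$. On $E$ there are two cases.

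*The slow robot has positive depth throughout $[\tau,T]$.* Robots cannot pass each other in the aisle, so

$$Y_{\rm f}\le\max(\tau,Y_{\rm s})\le\beta T+\zeta.$$

*The slow robot has depth zero at some time in $[\tau,T]$.* Any depth that it reached earlier required a round trip, and so is at most $N_{\rm s}(T)/2$. Any depth that it reaches later is at most $N_{\rm s}(T)-N_{\rm s}(\tau)$. Since $\tau\le T/2$,

$$Y_{\rm s}\le\beta(T-\tau)+2\zeta.$$

Both $(\alpha-\beta)T$ and $\beta\tau$ are at least $T^{2/3}/16$. In every case, therefore,

$$Y_{\rm f}+Y_{\rm s}\le(\alpha+\beta)T+3\zeta-\mathbf 1_E\,T^{2/3}/16.$$

The expected shortfall in this copy is at least $T^{2/3}/48-16\sqrt T$. Sum over the copies and average over $s$. Some assignment $r$ has regret at least the average over assignments. □

### E.2 The ring: proof of Theorem 5

**Construction.** Take a ring $v_1,\dots,v_N$. Attach two new cells to each $v_j$ so that the three form a triangle, and fill every cell. The three robots that start in triangle $j$ form a *team* and have goals $v_{j+1},v_{j+2},\dots$, with indices modulo $N$. Independently in each team, one uniformly chosen robot has reliability one. The other two are *flawed* and have reliability $1-\gamma$, where $\gamma=1/(4K)$.

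There is no vacancy, so all motion consists of rotations of triangles or of the whole ring. A robot's current goal is the ring cell of a triangle other than the one it occupies, and it completes that task on entering that triangle. Tasks are therefore completed only when the ring rotates, at most $N$ per rotation.

**The informed planner.** Rotate the triangles in parallel until every perfect robot is on the ring. Each triangle needs at most one successful rotation, and an attempt succeeds with probability $(1-\gamma)^2\ge1/2$. The expected time is at most

$$\sum_{k\ge0}\min(1,N2^{-k})\le\log_2N+3.$$

From then on, the ring rotates at every step and completes $N$ tasks.

**The learner.** Fix a step. Condition on the learner's random seed and on all earlier bits, of which there are at most $K$ per robot. These determine the current positions and proposal. The teams remain independent under this conditioning. Within a team, the perfect robot is uniform among the members that have not yet failed.

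Call a robot *certified* if both its teammates have failed. Every uncertified robot is flawed with conditional probability at least $1/2$. Unconditionally, each team has a certified robot with probability at most $(K\gamma)^2=1/16$, independently of the other teams. So there are at least $N/2$ certified robots with probability at most $2^N16^{-N/2}=2^{-N}$.

Otherwise the ring holds at least $N/2$ uncertified robots, from at least $N/6$ different teams. Choose one such robot from each of these teams. Their next bits are conditionally independent, and each succeeds with probability at most $1-\gamma/2$. The ring rotates with conditional probability at most

$$(1-\gamma/2)^{N/6}\le e^{-N/(48K)}.$$

The expected number of tasks in this step is at most $N\big(2^{-N}+e^{-N/(48K)}\big)\le2Ne^{-N/(48K)}$. Sum over the $T$ steps. □
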